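# LEDGE: Near-Optimal Robust Bayesian Optimization of Cyclic Function Networks with Multiple Steady States

Claude

*Autonomous unpublished manuscript*

## Abstract

A function network with a recycle loop can have several steady states, and standard Gaussian process (GP) priors on the nodes give this event positive probability. The worst-case objective then jumps at bifurcations, and the best designs may lie on the edge of a jump. Existing regret bounds exclude this behavior by assuming an acyclic graph or a small-gain condition. We remove both assumptions. For any directed graph with squared exponential node priors and any positive implementation tolerance on the design, our algorithm LEDGE has robust Bayesian regret $\widetilde O(\sqrt T)$ against the worst uncertainty and the worst steady state. This rate is optimal up to logarithms. In contrast, a single loop suffices to make Thompson sampling incur linear regret and to make the posterior-mean recommender inconsistent. The tolerance is essential: without it, for every $q\ge2$ there is a single-loop problem on which all algorithms have regret at least $cT^{1-1/(2q)}$. The upper bound rests on a stability theorem for the max-min value of a random network. That theorem also gives recommendation guarantees for Matérn priors.

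## 1. Introduction

Process simulators are assembled from coupled units, and Bayesian optimization (BO) can exploit this by placing a separate GP on each unit [2]. For acyclic networks, errors can be propagated from node to node with Lipschitz constants. This yields regret bounds for causal models [3], nested grey-box functions [4], and cascades [5]. For a single black box, StableOpt [6] handles a max-min objective.

Recycle streams make the graph cyclic, so the node outputs solve a fixed-point equation. Kudva and Paulson [1] introduced BONSAI for robust design on such networks. It draws a posterior sample of the network and maximizes the worst case over the uncertainty and the solutions of the sampled equations. Their regret bound covers the nominal problem on a finite design set. For cyclic graphs, it also requires a unique fixed point and a sensitivity matrix with spectral radius below one. They leave the robust problem and stronger feedback open. The related MOBONS method [7] allows non-unique solutions and asks how the solution map affects performance.

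Uniqueness cannot hold almost surely under the usual priors. On any cycle, one can choose node functions whose composition has three transversal fixed points, and the prior gives positive mass to a neighborhood of that choice. Once steady states can appear and disappear, the objective is discontinuous and errors cannot be propagated with a Lipschitz constant. It is then unclear whether any rate of learning is possible.

For known models, process engineers keep designs at a distance from bifurcations [8]. Sensitivity results for pessimistic bilevel programs are available under qualification conditions [9]. BO has also been applied to bilevel programs [10] and economic equilibria [11]. To our knowledge, no previous work bounds regret against the worst steady state of an unknown system.

We present **LEDGE** (**L**ocally p**E**ssimistic **D**esign with **G**lobal **E**xploration), which solves this problem when the design is implemented with a bounded error, as in [6, 12]. Table 1 compares it with earlier methods.

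**Table 1.** Guarantees for BO over function networks.

| Method | Graph | Several steady states | Guarantee |
|---|---|---|---|
| **LEDGE** | Any | Yes | Robust regret |
| BONSAI [1] | Cyclic, small gain | No | Nominal regret, finite design set |
| MOBONS [7] | Any | Yes | No regret bound |
| [3, 4, 5] | Acyclic | No | Nominal regret |
| BOFN [2] | Acyclic | No | Consistency |

Our contributions are:

1. We prove that a positive tolerance makes the max-min value almost surely Lipschitz-stable under uniform perturbations of the network, for every graph (Theorem 1).
2. We obtain $\widetilde O(\sqrt T)$ robust regret for squared exponential priors, and recommendation rates for Matérn priors (Theorems 2 and 3).
3. We show that $\sqrt T$ cannot be improved, and that BONSAI's design rule and recommender both fail at a fold bifurcation (Theorem 4).
4. We show that at zero tolerance the best possible regret exponent can be arbitrarily close to one (Theorem 5).

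Section 2 states the problem, Section 3 gives the algorithm and the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. The appendices contain the proofs.

## 2. Problem Description

Let $\mathcal X\subset[0,1]^{n_x}$ be compact and let $\rho\in[0,1]$ be the *tolerance*. A design $x$ is implemented as some $u$ with $|u-x|_\infty\le\rho$. Further uncertain parameters $w$ range over $\mathcal W$, a finite union of compact axis-parallel boxes. Boxes may be degenerate, so finite scenario sets are included. Write $H=(h_1,\dots,h_K)$ for the node outputs, and define

$$s=(u,w,H)\in S=U\times\mathcal W\times\mathbb R^K,\qquad U=[-1,2]^{n_x},\qquad S(x)=\{s\in S:|u-x|_\infty\le\rho\}.$$

The sets $S_b$ and $S_b(x)$ have the additional restriction $|H|_\infty\le b$.

Node $k$ reads an arbitrary subvector $z_k\in\mathbb R^{d_k}$ of $s$ and returns $f_k(z_k)$. Let $F(s)=(f_k(z_k))_{k\le K}$. A *steady state* is a zero of the residual $R_F(s)=H-F(s)$.

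Performance is measured by a known continuous function $\varphi:\mathcal X\times S\to[0,1]$ that is $L$-Lipschitz in $s$. It includes any white-box post-processing. The robust design problem is

$$V(F)=\sup_{x\in\mathcal X}G(x;F),\qquad G(x;F)=\min\{\varphi(x,s):s\in S(x),\ R_F(s)=0\}.\tag{1}$$

The inner minimum runs over all steady states, as in BONSAI's acquisition problem. The supremum need not be attained.

As in [1], nodes may be evaluated at arbitrary inputs. In round $t$, the algorithm picks a design $x_t$ and a point $s_t\in S(x_t)$. It observes every component of $F(s_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The Bayesian cumulative regret, and the Bayesian simple regret of a final recommendation $\hat x_T$, are

$$\mathrm{BCR}_T=\mathbb E\sum_{t=1}^T\big[V(F)-G(x_t;F)\big],\qquad \mathrm{BSR}_T=\mathbb E\big[V(F)-G(\hat x_T;F)\big].$$

All selection rules are taken to be measurable. Constants $c,C>0$ may change from line to line. They may depend on the problem data (graph, sets, kernels, $\rho$, $L$, $\sigma$), but not on $T$ or $\varepsilon$. The notation $\widetilde O$ hides a factor $C\log^CT$.

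## 3. The Proposed LEDGE Framework

### 3.1. Probabilistic surrogate model

The $f_k$ are independent, centered GPs with unit variance. Each kernel is either squared exponential (SE) or Matérn with $\nu>2$, with arbitrary coordinate-wise lengthscales. This includes the Matérn 5/2 default of [1]. Steady states exist almost surely for every $(u,w)$; see Appendix A.1.

Let $\mu_{t,k}$ and $\sigma_{t,k}$ be the posterior mean and standard deviation after $t$ rounds. For a horizon $T\ge3$, set

$$\beta=\log T,\qquad b=\log^2T,\qquad v_t(s)^2=\sum_k\sigma_{t,k}(z_k)^2.$$

Let $\gamma_T$ be the sum of the nodes' maximum information gains on $S_b$. For any sequence of queries in $S_b$, [13, Lemmas 5.3 and 5.4] gives

$$\sum_{t\le T}v_{t-1}(s_t)^2\le\frac{2\gamma_T}{\log(1+\sigma^{-2})}.\tag{2}$$

On a unit cube, the information gain is $\widetilde O(1)$ for an SE node and $\widetilde O(T^{d_k/(2\nu+d_k)})$ for a Matérn node [13, 14, 15]. The same orders hold on $S_b$, because information gain is subadditive over a cover by unit cubes.

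We use node-wise confidence constraints, as in [4], to define a pessimistic value:

$$\underline G_t(x)=\min\big\{\varphi(x,s):s\in S_b(x),\ |h_k-\mu_{t,k}(z_k)|\le\beta\sigma_{t,k}(z_k)+T^{-1}\ \text{for all }k\big\},$$

with $\min\emptyset=1$. This counts every point that could plausibly be a steady state, even when the posterior mean has no steady state nearby.

### 3.2. Overview of the LEDGE algorithm

If $\mathcal X$ is finite, its *cells* are its points. Otherwise we assume $\rho>0$ and use a grid to split $\mathcal X$ into $\widetilde O(1)$ cells of $\ell_\infty$-diameter at most $\rho/\lceil\log T\rceil^2$.

> **Algorithm 1 (LEDGE).** For $t=1,\dots,T$:
>
> 1. Draw $m=\lceil\sqrt T\rceil$ independent posterior samples $\widehat F^1,\dots,\widehat F^m$.
> 2. Maximize $G(x;\widehat F^i)$ over $(x,i)$ to accuracy $1/T$. Let $A_t$ be the cell containing the resulting design.
> 3. Choose $x_t$ to maximize $\underline G_{t-1}$ over $A_t$ to accuracy $1/T$.
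> 4. Choose $s_t$ to maximize $v_{t-1}$ over $S_b(x_t)$. Evaluate the nodes at $s_t$ and update the posteriors.

Step 2 is BONSAI's design step, made optimistic by using several samples as in [16]. It selects only a cell. Step 3 then backs away from any harmful bifurcation that the data have not ruled out. This caution does not stall learning, because evaluations in the tolerance box of $x_t$ extrapolate to the boxes of all designs in the cell.

### 3.3. Regret and convergence analysis

Let $e$ range over all continuous maps $S\to[-\varepsilon,\varepsilon]^K$. For nonempty $A\subset\mathcal X$, define

$$V^+_\varepsilon(A;F)=\sup_{x\in A}\sup_eG(x;F+e),\qquad V^-_\varepsilon(A;F)=\sup_{x\in A}\inf_eG(x;F+e),\qquad\Omega_\varepsilon=V^+_\varepsilon-V^-_\varepsilon.$$

A small $\Omega_\varepsilon$ means that one design is nearly optimal in $A$ for all networks within $\varepsilon$ of $F$. The next three theorems hold for every directed graph.

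**Theorem 1 (Stability).**

(a) If $\rho>0$, then almost surely $\Omega_\varepsilon(\mathcal X;F)=O(\varepsilon)$ as $\varepsilon\to0$.

(b) Suppose that all kernels are SE and $\rho>0$, or that $\mathcal X$ is finite. Then, for all $A\subset\mathcal X$ and $\varepsilon\in(0,1]$,
$$\mathbb E\,\Omega_\varepsilon(A;F)\le C\varepsilon\log^C(3/\varepsilon),\tag{3}$$
with $C$ independent of $A$.

(c) For any of the kernels above, (3) holds with $A=\mathcal X$ for Lebesgue-almost every $\rho$.

**Theorem 2 (Cumulative regret).** If all kernels are SE and $\rho>0$, then LEDGE satisfies
$$\mathrm{BCR}_T=\widetilde O(\sqrt T).$$
If $\mathcal X$ is finite, then $\mathrm{BCR}_T=\widetilde O(\sqrt{T\gamma_T})$ for any of the kernels above and every $\rho\ge0$.

**Theorem 3 (Recommendation).** In each round, query a maximizer of $v_{t-1}$ over $\bigcup_xS_b(x)$. Let $\hat x_T$ maximize $\underline G_T$ over $\mathcal X$ to accuracy $1/T$. For any of the kernels above:

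(a) $\mathrm{BSR}_T\to0$ for every $\rho\ge0$.

(b) If $\rho>0$ and $\delta>0$, there is $C_\delta$ such that, for each $T$, with probability at least $1-\delta$,
$$V(F)-G(\hat x_T;F)\le C_\delta\log T\,\sqrt{\gamma_T/T}.$$

(c) $\mathrm{BSR}_T=\widetilde O(\sqrt{\gamma_T/T})$ for almost every $\rho$.

For Matérn-$\nu$ nodes, the rate in (b) and (c) is $\widetilde O(T^{-\nu/(2\nu+d)})$ with $d=\max_kd_k$. Its exponent does not depend on the number of loops or on their gain.

The idea behind Theorem 1 is that the equations, although singular in $H$ at a bifurcation, are almost surely regular in $(u,w,H)$ jointly. A model error can therefore be traded for a proportional displacement of $u$. A slight dilation of the network creates room for this displacement inside the tolerance box. The value lies in $[0,1]$, so its gains along a path of dilations have a bounded sum. Finally, small dilations can be approximated by changes of measure under the prior.

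## 4. Case Studies

Both examples have a single SE node with unit lengthscales that reads its own output. Inserting a known identity node turns this self-loop into a two-node cycle of the form used in [1]. The lower bounds hold even if queries may be placed anywhere.

### 4.1. A recycle loop with a fold

Take $\mathcal X=[0,1]$, no $w$, the equation $h=f(u,h)$, and

$$\varphi(x,h)=\tfrac12+\tfrac x2\max\{-1,\min\{1,1+2h/\zeta\}\},\qquad\zeta\in(0,1].$$

Increasing $x$ is profitable at steady states with $h\ge0$ and costly at those with $h\le-\zeta$.

**Theorem 4.** Fix $\rho\in[0,1]$ and positive optimization accuracies $\eta_t=o(t^{-1/2})$. For all sufficiently small $\zeta$:

(a) Every algorithm has $\mathrm{BSR}_T\ge c/\sqrt T$ and $\mathrm{BCR}_T\ge c\sqrt T$.

(b) If $x_t$ maximizes $G(\cdot;\hat f_t)$ to accuracy $\eta_t$ for a fresh posterior sample $\hat f_t$, then $\liminf_T\mathrm{BCR}_T/T>0$.

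(c) If $\hat x_T$ maximizes $G(\cdot;\mu_T)$ to accuracy $\eta_T$, then $\liminf_T\mathrm{BSR}_T>0$, however the data are collected.

Parts (b) and (c) concern BONSAI's design rule and recommender. They do not contradict the theorem in [1], whose assumptions exclude this example. They show that removing those assumptions requires a different algorithm.

### 4.2. A recycle loop with zero tolerance

**Theorem 5.** For every integer $q\ge2$, there is a problem with equation $h=f(x,w,h)$, tolerance $\rho=0$, sets $\mathcal X=[0,1]^{q(q+1)/2}$ and $\mathcal W=[-1,1]$, and a Lipschitz objective, on which every algorithm has
$$\mathrm{BSR}_T\ge cT^{-1/(2q)},\qquad\mathrm{BCR}_T\ge cT^{1-1/(2q)}.$$

The objective rewards designs at which $q$ branches of steady states pass through one point. A model error of size $\varepsilon$ separates these branches by about $\varepsilon^{1/q}$. By Theorem 2, the same network and objective admit regret $\widetilde O(\sqrt T)$ at every $\rho>0$. Requiring robustness to implementation error thus makes this problem statistically easier.

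## 5. Conclusion

With SE priors and a positive tolerance, robust BO over arbitrary cyclic networks has regret of order $\sqrt T$ up to logarithms. Neither contraction nor uniqueness of the steady state is needed. Plain Thompson sampling does not attain this rate, and no algorithm attains it in general at zero tolerance.

The results are statistical: they assume access to global solvers for the acquisition problems, and we have not tested LEDGE numerically. The constants and logarithmic powers grow with the size of the network. For finite $\mathcal X$, our constant is polynomial in $|\mathcal X|$, whereas the bound in [1] is logarithmic. Known nodes are covered only through $\varphi$. The optimal cumulative regret for Matérn priors on a continuous design set remains open.

## Appendix A. Theoretical Regret Analysis

### A.1. Notation and standard facts

Unsubscripted vector norms are Euclidean. When $a$ is the current small parameter ($\eta$, $\varepsilon$, or $1/T$), we write $\ell=\log(3/a)$, and $\lesssim$ hides a factor $C\ell^C$.

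The sample paths are $C^2$. The Borell–TIS inequality [17] on unit cubes and a union bound give

$$M:=\max_k\sup_z\max_{|\alpha|\le2}\frac{|\partial^\alpha f_k(z)|}{\sqrt{1+|z|}},\qquad\mathbb P(M>a)\le C\exp(-ca^2).\tag{4}$$

Call $F$ *$b$-confined* if $|F(s)|_\infty<\max\{b,|H|_\infty\}-1$ on $S$. This holds whenever $b\ge C(1+M^2)$. It implies that every point with $|R_F|_\infty\le1$ lies in $S_b$. By Brouwer's theorem, $F+e$ then has a steady state for each $(u,w)$ whenever $e$ is continuous and $|e|_\infty\le1$.

Two facts follow from the definitions. First,

$$\inf_eG(x;F+e)=\min\{\varphi(x,s):s\in S(x),\ |R_F(s)|_\infty\le\varepsilon\},\tag{5}$$

since a constant $e$ turns any such $s$ into a steady state. Second, if $F,F'$ are continuous and $|F-F'|_\infty\le a$ on $S$, then

$$V^-_{\varepsilon+a}(F')\le V^-_\varepsilon(F)\le V^+_\varepsilon(F)\le V^+_{\varepsilon+a}(F').\tag{6}$$

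If both networks are $b$-confined and $\varepsilon+a\le1$, closeness on $S_b$ suffices for (6). Indeed, clipping the input $H$ to $[-b,b]^K$ changes none of the relevant steady states.

On each set $\{M\le n\}$, the quantities $V^\pm_\varepsilon$ are suprema of lower semicontinuous functions of $F$. They are therefore measurable.

We also use three standard results:

- Shifting a GP by an element of its reproducing kernel Hilbert space (RKHS) preserves null sets (Cameron–Martin) [18].
- A centered Gaussian measure on a separable Banach space has support equal to the closure of its RKHS [18].
- If a stationary kernel has a positive spectral density, its sections span a dense subspace of the continuous functions on any compact set [19].

### A.2. Network conditioning

The set $S$ is a finite union of sets $P=Q\times\mathbb R^K$, where $Q$ is a compact box. A coordinate is *free* at $s\in P$ if it is not at an endpoint of its range. Let $J(s)$ be the Jacobian of $R=R_F$ in the free coordinates, and let $\sigma_{\min}(J)=\min_{|\lambda|=1}|\lambda^\top J|$. Define

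$$\theta=\min\Big\{1,\ \min_P\inf_{s\in P}\max\{|R(s)|,\sigma_{\min}(J(s))\}\Big\}.$$

The next lemma extends the quantitative Bulinskaya lemma of [20] from scalar fields to networks. The difficulty is that missing edges make some entries of $J$ deterministic.

**Lemma 1.** For $\eta\in(0,1]$, $\mathbb P(\theta<\eta)\lesssim\eta$. Consequently, $\theta>0$ almost surely and $\mathbb E\min\{1,\varepsilon/\theta\}\lesssim\varepsilon$.

*Proof.* We may assume that $1/\eta$ is an integer. By (4), $M\le C\sqrt\ell$ outside an event of probability $\eta$. Then all points with $|R|\le1$ satisfy $|H|_\infty\le C\ell$. On that region, the first two derivatives of $R$ are $\lesssim1$.

Fix one of the finitely many faces of the sets $P$, with free coordinates $y_1,\dots,y_n$. Suppose that $|R(y)|<\eta$ and $\sigma_{\min}(J(y))<\eta$ at a point of this face. Rescaling and rounding a singular vector gives $\lambda\in(\eta\mathbb Z)^K$ with

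$$|\lambda|_\infty=1,\qquad|\lambda^\top J(y)|_\infty\lesssim\eta.\tag{7}$$

Fix such a $\lambda$, let $I$ be its support, and put

$$a_j=\max\big(\{\eta\}\cup\{|\lambda_k|:y_j\text{ is an input of }f_k\}\big).$$

If $y_j=h_k$, entry $j$ of (7) reads $|\lambda_k-\sum_l\lambda_l\partial_jf_l|\lesssim\eta$, so $|\lambda_k|\lesssim a_j$. Hence $|\lambda_k|\lesssim a_j$ whenever $R_k$ depends on $y_j$.

Cover the relevant part of the face by a grid with spacing at most $\eta/a_j$ in coordinate $j$. It has $\lesssim\prod_ja_j/\eta$ points. For $k\in I$, moving to the nearest grid point $y'$ changes each argument of $R_k$ by $\lesssim\eta/|\lambda_k|$. Therefore

$$|R_k(y')|\lesssim\eta/|\lambda_k|\quad(k\in I),\qquad|\lambda^\top J(y')|_\infty\lesssim\eta.\tag{8}$$

At a fixed point, the values and first partial derivatives of the $f_k$ are independent Gaussians, because the kernels are even in each coordinate. So the $R_k(y')$ and the entries of $\lambda^\top J(y')$ are independent. If $a_j>\eta$, entry $j$ has standard deviation at least $ca_j$. Thus (8) has probability

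$$\lesssim\prod_{k\in I}\frac\eta{|\lambda_k|}\prod_j\frac\eta{a_j}.$$

Summing over the grid cancels the second product. One coordinate of $\lambda$ equals $\pm1$, so summing over $\lambda$ gives

$$\sum_\lambda\prod_{k\in I}\frac\eta{|\lambda_k|}\le2K\eta\Big(1+2\sum_{i\le1/\eta}\frac1i\Big)^{K-1}\lesssim\eta.$$

Finally, $\mathbb E\min\{1,\varepsilon/\theta\}\le\varepsilon+\int_\varepsilon^1\mathbb P(\theta<\varepsilon/t)\,dt\lesssim\varepsilon$. ∎

**Lemma 2 (Persistence).** Suppose that $\sqrt K\varepsilon<\theta$ and $|R(s_0)|_\infty\le\varepsilon$ for some $s_0\in P$. For every continuous $e:S\to[-\varepsilon,\varepsilon]^K$, the network $F+e$ has a steady state in $P$ within distance $4\sqrt K\varepsilon/\theta$ of $s_0$.

*Proof.* We use the path-lifting argument from Ehresmann's fibration theorem. On $O=\{s\in P:|R(s)|<\theta\}$ we have $\sigma_{\min}(J)\ge\theta$.

Near each $s\in O$, take the pseudoinverse of the Jacobian in the coordinates free at $s$, and pad it with zero rows. On a small enough neighborhood, this $C^1$ matrix field $B$ has three properties:

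- $DR\,B=I$;
- $\|B\|\le2/\theta$;
- at each point, the rows of the non-free coordinates vanish.

All three are preserved by convex combinations. A partition of unity therefore gives such a field on all of $O$.

For $y\in[-\varepsilon,\varepsilon]^K$, solve $\dot s=B(s)(y-R(s_0))$ starting from $s_0$. The vector field is tangent to every face, so the solution stays in $P$. It satisfies $R(s(t))=(1-t)R(s_0)+ty$ and has speed at most $4\sqrt K\varepsilon/\theta$. It therefore stays in a compact subset of $O$ and exists up to time one.

The endpoint $s_y$ depends continuously on $y$, and $R(s_y)=y$. By Brouwer's theorem, $y=e(s_y)$ for some $y$. This $s_y$ is a steady state of $F+e$. ∎

### A.3. Supporting lemmas

For a center $p\in[0,1]^{n_x}$, define the dilation

$$D_\tau(u,w,H)=\big(p+\exp(-\tau)(u-p),\,w,\,H\big),\qquad F^\tau=F\circ D_\tau\quad(\tau\ge0).$$

Then $R_{F^\tau}=R_F\circ D_\tau$, and $F^\tau$ is $b$-confined whenever $F$ is. Put $C_0=48\sqrt K$.

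**Lemma 3 (Dilation creates a margin).** Let $\rho>0$, and suppose that $|x-p|_\infty\le\rho/2$ for all $x\in A$. If $0\le\tau<\tau+\Delta\le1$ and $\Delta\ge C_0\varepsilon/(\rho\theta)$, then

$$V^-_\varepsilon(A;F^{\tau+\Delta})\ge V^+_\varepsilon(A;F^\tau)-C\Delta.\tag{9}$$

Consequently,

$$\int_0^1\Omega_\varepsilon(A;F^\tau)\,d\tau\le C\min\{1,\varepsilon/\theta\}.\tag{10}$$

*Proof.* Fix $x\in A$, a perturbation $e$, and $s\in S(x)$ with $|R_F(D_{\tau+\Delta}s)|_\infty\le\varepsilon$. Extend $e\circ D_{-\tau}$ from $D_\tau S$ to a continuous map $\tilde e:S\to[-\varepsilon,\varepsilon]^K$.

By Lemma 2, $F+\tilde e$ has a steady state $s'$ within $\rho\Delta/12$ of $D_{\tau+\Delta}s$. Then $s''=D_{-\tau}s'$ is within $\rho\Delta/4$ of $D_\Delta s$. The $u$-component of $D_\Delta s$ has $\ell_\infty$-distance from $x$ at most

$$\exp(-\Delta)\rho+(1-\exp(-\Delta))\rho/2\le\rho-\rho\Delta/4.$$

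Hence $s''\in S(x)$. It is a steady state of $F^\tau+e$, and $|s''-s|\le C\Delta$. So $G(x;F^\tau+e)\le\varphi(x,s)+C\Delta$. Minimizing over $s$ by (5), and then taking suprema over $e$ and $x$, proves (9).

For (10), take $\Delta=C_0\varepsilon/(\rho\theta)$. The claim is trivial if $\Delta\ge1$. Otherwise, integrate (9) over $\tau\in[0,1-\Delta]$ and use $0\le V^\pm_\varepsilon\le1$. ∎

**Lemma 4 (Change of measure).** Suppose that all kernels are SE and $\varepsilon\le1/3$. There is $\tau_0\in(0,1]$ with $1/\tau_0\lesssim1$ such that, for all $p$, $A$, and $\tau\in[0,\tau_0]$,

$$\mathbb E\,\Omega_\varepsilon(A;F)\le2\,\mathbb E\,\Omega_{3\varepsilon}(A;F^\tau)+C\varepsilon.$$

*Proof.* Choose $b'=C\ell$ so that $F$ is $b'$-confined with probability at least $1-\varepsilon$. Consider one node. Center its input at $(p,0,0)$ and divide by the lengthscales. Write the result as $z=(u,y)$, where $u$ collects the design coordinates. On $S_{b'}$ we have $|z|_\infty\le B$ for some $B$ with $1\le B\lesssim1$.

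The SE process has the representation

$$f(z)=\exp(-z\cdot z/2)\,g(z),\qquad g(z)=\sum_\alpha\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},$$

with independent standard normal $\xi_\alpha$. The dilated node has the same form, with $g$ replaced by

$$g^\tau(z)=\exp\big((1-\exp(-2\tau))\,u\cdot u/2\big)\;g(\exp(-\tau)u,y).$$

*Truncation.* The sum $\sum_\alpha|\xi_\alpha|(2B)^{|\alpha|}/\sqrt{\alpha!}$ has expectation at most $\exp(CB^2)$. So, with probability at least $1-\varepsilon$, we have $|g^\tau|\le\exp(CB^2)/\varepsilon$ on the complex polydisc of radius $2B$ for all $\tau\in[0,1]$. By Cauchy's estimates, truncation at total degree $n$ has error at most $2^{-n}\exp(CB^2)/\varepsilon$ on the polydisc of radius $B$. This error is at most $\varepsilon$ for some deterministic $n\lesssim1$.

Let $\xi^\tau$ collect the coefficients of degree at most $n$ for all nodes, in the basis $z^\alpha/\sqrt{\alpha!}$. Its dimension is $N\lesssim1$. Let $F_\xi$ be the truncated network with coefficients $\xi$ and with its input $H$ clipped to $[-b',b']^K$. Set $\Psi(\xi)=\Omega_{2\varepsilon}(A;F_\xi)\in[0,1]$. Applying (6) to the clipped networks shows that, outside an event of probability $C\varepsilon$,

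$$\Omega_\varepsilon(A;F)\le\Psi(\xi^0),\qquad\Psi(\xi^\tau)\le\Omega_{3\varepsilon}(A;F^\tau).\tag{11}$$

*Comparison of laws.* We have $\partial_\tau g^\tau=(u\cdot u-u\cdot\nabla_u)g^\tau$. This operator never lowers the degree. Hence $\xi^\tau=\exp(\tau\Gamma)\xi^0$ for a deterministic matrix $\Gamma$ with entries bounded by $n$. In particular, $\|\Gamma\|\lesssim1$.

For $\tau\|\Gamma\|\le1$, the logarithm of the density ratio of $\xi^\tau$ to $\xi^0$ at a point $\xi$ is

$$\tfrac12|\xi|^2-\tfrac12|\exp(-\tau\Gamma)\xi|^2-\tau\operatorname{tr}\Gamma\ \ge\ -C\tau\|\Gamma\|(|\xi|^2+N).$$

The ball $|\xi|^2\le C(N+\ell)$ contains $\xi^0$ with probability at least $1-\varepsilon$. On this ball the ratio is at least $1/2$ for $\tau\le\tau_0$, where $1/\tau_0\lesssim1$. Thus $\mathbb E\Psi(\xi^0)\le2\mathbb E\Psi(\xi^\tau)+\varepsilon$. Combining this with (11) finishes the proof. ∎

We now return to the parameters of Section 3.1 and define

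$$\varepsilon_t(A)=2\beta\sup_{x\in A}\max_{S_b(x)}v_t+2/T.$$

**Lemma 5 (Confidence bounds).** There is an event $\mathcal E$ of probability at least $1-C/T$ on which the following holds for all $t\le T$, $A\subset\mathcal X$, $x\in A$, and $\varepsilon\in[\varepsilon_t(A),1]$:

$$\inf_eG(x;F+e)\le\underline G_t(x)\le G(x;F).$$

Moreover, $G(x;\widehat F)\le V^+_\varepsilon(A;F)$ for every sample $\widehat F$ drawn in round $t+1$.

*Proof.* Let $\mathcal E$ be the event that $F$ is $b$-confined and that, for all $t$ and $k$, both $f_k$ and its samples in round $t+1$ are within $\beta\sigma_{t,k}+1/T$ of $\mu_{t,k}$ on $S_b$.

The Lipschitz constant $\Lambda$ of $f_k$ on $S_b$ has $\mathbb E\Lambda\lesssim1$ by (4). Each sample has the same law as $f_k$, and $\mu_{t,k}$ has Lipschitz constant at most $\mathbb E[\Lambda\mid\text{data}]$. By Markov's inequality, all of these $O(T^{3/2})$ constants are at most $T^3$ except with probability $O(1/T)$. The functions $\sigma_{t,k}$ are $C$-Lipschitz, since conditioning reduces the variance of increments.

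Now take a $T^{-5}$-net of $S_b$. At each net point, a deviation larger than $\beta\sigma_{t,k}$ has probability at most $2\exp(-\beta^2/2)$. This is smaller than any power of $1/T$ for large $T$. A union bound and (4) give $\mathbb P(\mathcal E)\ge1-C/T$.

On $\mathcal E$, every true steady state in $S(x)$ is feasible for $\underline G_t(x)$, and every feasible point has $|R_F|_\infty\le\varepsilon$. Together with (5), this proves the first claim.

For the second claim, let $e$ be $\widehat F-F$ clipped coordinate-wise to $[-\varepsilon,\varepsilon]$. All steady states of $F+e$ in $S(x)$ lie in $S_b(x)$, where $F+e=\widehat F$. Hence $G(x;\widehat F)\le G(x;F+e)$. ∎

**Lemma 6 (Extrapolation).** Suppose that all kernels are SE and $\rho>0$. If $x$ and $x'$ lie in the same cell, then

$$\max_{S_b(x')}v_t\le C\max_{S_b(x)}v_t+C/T.$$

*Proof.* Fix the data and $(w,H)$. Regard $Z(u)=(f_k-\mu_{t,k})_{k\le K}$ as an element of the Hilbert space of square-integrable random vectors under the posterior. Its norm is $v_t(u,w,H)$.

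Conditioning reduces variances. So the $j$-th derivative of $Z$ along a unit direction has norm at most $C^{j+1}\sqrt{j!}$, as it does under the SE prior. The Taylor polynomial $\Pi$ of $Z$ of degree $n=\lceil\log T\rceil$ is therefore within $C^{n+1}/\sqrt{n!}=O(1/T)$ of $Z$ on $U$.

By Chebyshev's extremal inequality, a real polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded on $[-1-n^{-2},1+n^{-2}]$ by

$$\cosh\big(n\operatorname{arcosh}(1+n^{-2})\big)\le\cosh\sqrt2.$$

Apply this, one coordinate at a time, to the inner product of $\Pi$ with an arbitrary unit vector. The claim follows because $|x-x'|_\infty\le\rho/n^2$. ∎

### A.4. Proof of Theorem 1

If $A=\bigcup_iA_i$, then $\Omega_\varepsilon(A)\le\sum_i\Omega_\varepsilon(A_i)$. When $\rho>0$ is fixed, we may therefore assume that $A$ lies within $\rho/2$ of a single center $p$.

*Part (b), SE kernels.* It suffices to treat $\varepsilon\le1/3$. Average Lemma 4 over $\tau\in[0,\tau_0]$, and then apply (10) and Lemma 1:

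$$\mathbb E\,\Omega_\varepsilon(A;F)\le\frac C{\tau_0}\,\mathbb E\min\{1,3\varepsilon/\theta\}+C\varepsilon\lesssim\varepsilon.$$

*Part (b), finite $\mathcal X$.* Define $\theta$ using the boxes $x+[-\rho,\rho]^{n_x}$, $x\in\mathcal X$, in place of $U$. Lemmas 1 and 2 apply without change, and the steady state from Lemma 2 stays in $S(x)$. Thus $\Omega_\varepsilon\le C\min\{1,\varepsilon/\theta\}$, and Lemma 1 gives (3).

*Part (c).* We show the tolerance as a superscript. Note that $\theta$ does not depend on it. Let $\Delta=4\sqrt K\varepsilon/\theta$. For $\rho+\Delta\le1$, Lemma 2 gives

$$V^{-,\rho}_\varepsilon\ge V^{+,\rho+\Delta}_\varepsilon-L\Delta.$$

Integrating as in (10) and using Lemma 1 yields $\int_0^1\mathbb E\,\Omega^\rho_\varepsilon\,d\rho\le C\varepsilon\log^C(3/\varepsilon)$. Hence $\sum_{j\ge1}2^jj^{-C-2}\,\mathbb E\,\Omega^\rho_{2^{-j}}$ is integrable in $\rho$, and so it is finite almost everywhere. Since $\Omega_\varepsilon$ is nondecreasing in $\varepsilon$, this proves (c).

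*Part (a).* We replace the dilation by a fixed RKHS direction. We then use almost-everywhere differentiability of monotone functions, in the spirit of Struwe's monotonicity trick [21].

Let $Y=-(u-p)\cdot\nabla_uF$, whose $k$-th component depends only on $z_k$. Let $\psi$ range over the countable set of networks whose nodes are finite rational combinations of kernel sections at rational points. For an integer $n\ge1$, choose $b_n$ so that $M\le n+1$ implies $b_n$-confinement. Put $c_n=\rho/(4C_0n)$ and

$$\mathcal A_{\psi,n}=\{F:\ M\le n,\ \ \theta\ge1/n,\ \ |\psi-Y|_\infty\le c_n\text{ on }S_{b_n}\}.$$

By Lemma 1 and the density of kernel sections, these countably many sets cover almost every $F$.

Fix $\psi$ and $n$. By Taylor's theorem, there is $\Delta_0\in(0,1]$ with the following property. For all $F\in\mathcal A_{\psi,n}$ and $0<\Delta\le\Delta_0$, the network $F+\Delta\psi$ is $b_n$-confined and is within $2c_n\Delta$ of $F^\Delta$ on $S_{b_n}$. Apply (6), and then (9) with $\tau=0$ and $\varepsilon=4c_n\Delta$. This gives

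$$V^-_{2c_n\Delta}(F+\Delta\psi)\ge V^-_{4c_n\Delta}(F^\Delta)\ge V^+_{2c_n\Delta}(F)-C\Delta.\tag{12}$$

Consider any line $F_t=F+t\psi$. Let $\mathcal T=\{t:F_t\in\mathcal A_{\psi,n}\}$ and $g(t)=\sup_{x\in A}G(x;F_t)+Ct$, with $C$ from (12). By (12), $g$ is nondecreasing on the intersection of $\mathcal T$ with any interval of length $\Delta_0$. Therefore almost every $t\in\mathcal T$ is a density point of $\mathcal T$ at which $g|_{\mathcal T}$ has a finite derivative.

For such a $t$ and small $\varepsilon$, choose $t^-<t<t^+$ in $\mathcal T$ with $\varepsilon/(2c_n)\le|t^\pm-t|\le\varepsilon/c_n$. Applying (12) at $F_t$ and at $F_{t^-}$ gives

$$\Omega_\varepsilon(A;F_t)\le g(t^+)-g(t^-)=O(\varepsilon).$$

So the set $\mathcal N\subset\mathcal A_{\psi,n}$ on which (a) fails meets every line in direction $\psi$ in a null set. By Fubini's theorem, $\mathbb P(F+t\psi\in\mathcal N)=0$ for almost every $t$. The Cameron–Martin theorem then gives $\mathbb P(F\in\mathcal N)=0$. ∎

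### A.5. Proofs of Theorems 2 and 3

*Theorem 2.* Suppose that the cell $A_t$ was selected in $n\ge1$ earlier rounds. By (2), one of those rounds, say $t'$, had $v_{t'-1}(s_{t'})\le C\sqrt{\gamma_T/n}$. By Step 4, this bound holds on all of $S_b(x_{t'})$. Lemma 6 extends it to the whole cell; for a one-point cell no extension is needed. Posterior variances decrease over time, so

$$\varepsilon_{t-1}(A_t)\le\bar\varepsilon_n:=C\beta\sqrt{\gamma_T/n}.$$

If $\bar\varepsilon_n\le1$, then on $\mathcal E$, Lemma 5 and Steps 2 and 3 give

$$\max_iV(\widehat F^i)\le V^+_{\bar\varepsilon_n}(A_t;F)+1/T,\qquad G(x_t;F)\ge V^-_{\bar\varepsilon_n}(A_t;F)-1/T.$$

Hence

$$V(F)-G(x_t;F)\le\big[V(F)-\max_iV(\widehat F^i)\big]_++\Omega_{\bar\varepsilon_n}(A_t;F)+2/T.$$

Given the data, $F,\widehat F^1,\dots,\widehat F^m$ are exchangeable. The first term therefore has expectation at most $1/(m+1)$.

We bound the regret by one in the remaining cases: on the first visit to a cell, when $\bar\varepsilon_n>1$, and outside $\mathcal E$. Each pair $(A,n)$ occurs at most once, and $\bar\varepsilon_n$ is deterministic. Theorem 1(b) now gives

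$$\mathrm{BCR}_T\lesssim\sqrt T+\sum_{\text{cells }A}\Big(1+\sum_{n=1}^T\bar\varepsilon_n\Big)\lesssim\sqrt{T\gamma_T},$$

since there are $\widetilde O(1)$ cells. For SE kernels, $\gamma_T=\widetilde O(1)$. ∎

*Theorem 3.* The sampling rule and (2) give $\varepsilon_T(\mathcal X)\le\bar\varepsilon_T$, and $\bar\varepsilon_T\to0$. For large $T$, Lemma 5 bounds the regret on $\mathcal E$ by

$$V(F)-V^-_{\bar\varepsilon_T}(\mathcal X;F)+1/T\ \le\ \Omega_{\bar\varepsilon_T}(\mathcal X;F)+1/T.$$

By compactness, the minimum in (5) increases to $G(x;F)$ as $\varepsilon\downarrow0$, for each $x$. So $V^-_\varepsilon\uparrow V$, and dominated convergence proves (a).

By Theorem 1(a), $\sup_{\varepsilon\le1}\Omega_\varepsilon/\varepsilon$ is almost surely finite. Taking a quantile of this variable proves (b), with small $T$ absorbed into $C_\delta$. Part (c) follows from Theorem 1(c). ∎

## Appendix B. Proofs for the Case Studies

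### B.1. Two facts about the SE prior

Throughout this appendix, $r=f-h$.

*Full support.* Let $g$ be smooth and compactly supported, let $q$ be an integer, and let $a>0$. With positive probability,

$$|\partial^\alpha(f-g)(z)|<a\sqrt{1+|z|}\quad\text{for all }z\text{ and }|\alpha|\le q.$$

Indeed, the frequency truncations of $g$ lie in the RKHS and converge to $g$ uniformly with all derivatives. Apply the support theorem in the separable space of $C^q$ functions whose weighted derivatives vanish at infinity.

*Limited resolution.* Write $f=\xi\kappa+f^\perp$, where $\xi=f(0)$ and $\kappa(z)=\exp(-|z|^2/2)$. Condition on $f^\perp$, on at most $t$ observations, and on the algorithm's randomness. Since $|\kappa|\le1$, the variable $\xi$ is then Gaussian with variance at least $(1+t/\sigma^2)^{-1}$. If a quantity $Z$ is conditionally an increasing function of $\xi$ with slope at least $c$, it follows that

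$$\mathbb P(|Z|\le a)\le Ca\sqrt t\qquad(t\ge1).\tag{13}$$

Centering the same decomposition at any other point shows that $\sigma_t(z)\ge c/\sqrt t$ for all $z$.

### B.2. Proof of Theorem 4

Let $\underline r(u)=\min_{h\in[-3,-1]}r(u,h)$. Let $E$ be the event that:

- $r\ge1$ on $U\times[-1,0]$, and $r>0$ on $U\times(-\infty,-3]$;
- $\partial_ur\in[-2,-1/2]$ on $U\times[-3,-1]$;
- $\underline r(x_c+\rho)=0$ for some $x_c\in[0.4,0.6]$.

The function $r_0=\rho+\frac12-u+4(h+2)^2$ satisfies these conditions with room to spare. Multiply $r_0+h$ by a smooth $[0,1]$-valued cutoff that equals one on $U\times[-3,0]$, and apply full support. This shows that $p_0=\mathbb P(E)>0$. The event $E$ does not depend on $\zeta$.

On $E$, the function $\underline r$ is strictly decreasing. If $x<x_c$, all steady states in $S(x)$ have $h>0$. If $x\ge x_c$, some steady state in $S(x)$ has $h\le-1$. Therefore

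$$V-G(x)=\begin{cases}(x_c-x)/2,&x<x_c,\\(x_c+x)/2\ \ge0.4,&x\ge x_c.\end{cases}\tag{14}$$

Let $y\in[0,1]$ be computed from at most $t$ observations and independent randomness. On $E$ we have $|\underline r(y+\rho)|\le2|y-x_c|$. Since $\kappa$ is bounded below on $U\times[-3,-1]$, (13) gives

$$\mathbb P(E,\ |y-x_c|\le a)\le Ca\sqrt t.\tag{15}$$

*Part (a).* Take $a=c/\sqrt t$ with $c$ so small that the right side of (15) is at most $p_0/2$. By (14), the expected regret of $y$ is at least $p_0a/4$. This bounds $\mathrm{BSR}_T$, and summing over $t$ bounds $\mathrm{BCR}_T$.

*Part (b).* Given the data, $f$ and $\hat f_t$ are independent and identically distributed. By Jensen's inequality, both lie in $E$ with probability at least $p_0^2$. Let $\hat x_c$ be the threshold of $\hat f_t$. By symmetry and (15),

$$\mathbb P(f,\hat f_t\in E,\ \hat x_c>x_c+2\eta_t)\ge\tfrac12\big(p_0^2-C\eta_t\sqrt t\big).$$

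On this event, (14) applied to $\hat f_t$ gives $x_t\ge\hat x_c-2\eta_t>x_c$. The regret is then at least $0.4$. Since $\eta_t\sqrt t\to0$, this proves (b).

*Part (c).* Write $\hat x=\hat x_T$ and $\eta=\eta_T$, and take $T$ large. Let $\mathcal M=\{\hat x\in[1/4,3/4]\}$. If $\mathbb P(E\setminus\mathcal M)\ge p_0/2$, then (14) gives $\mathrm{BSR}_T\ge0.075\,p_0/2$. So we may assume that $\mathbb P(E\cap\mathcal M)\ge p_0/2$.

On $\mathcal M$, the posterior mean has a steady state $(\hat u,\hat h)\in S(\hat x+4\eta)$ with $\hat h<0$. Otherwise, $\hat x+4\eta$ would improve $G(\cdot;\mu_T)$ by at least $2\eta$. Given the data, $Z=r(\hat u,\hat h)$ is a centered Gaussian with standard deviation $\varsigma\ge c/\sqrt T$.

Let $\mathcal B=\mathcal M\cap\{\hat h>-\zeta,\ \varsigma<\sqrt\zeta\}$. On $E\cap\mathcal B$ we have $Z\ge1$, so $\mathbb P(E\cap\mathcal B)\le\zeta$ by Chebyshev's inequality. Thus $\mathbb P(\mathcal M\setminus\mathcal B)\ge p_0/2-\zeta$.

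Put $s'=(\hat u-4\eta,\min\{\hat h,-\zeta\})$, which lies in $S(\hat x)$. On $\mathcal M\setminus\mathcal B$, its distance from $(\hat u,\hat h)$ is at most $2\sqrt\zeta\,\varsigma$ for large $T$. Let $\Lambda$ be the Lipschitz constant of $r$ on the segment between these two points.

The identity $\hat h=\mu_T(\hat u,\hat h)$ and (4) give $|\hat h|\le C(1+\mathbb E[M\mid\text{data}]^2)$. Hence $\Lambda\le1+CM(1+\mathbb E[M\mid\text{data}])$. This bound has expectation at most $C$, uniformly in $T$ and $\zeta$.

Suppose that $\mathcal M\setminus\mathcal B$ occurs, that $Z<-\varsigma$, and that $2\sqrt\zeta\Lambda\le1$. Then $r(s')<0$. Since $r\to+\infty$ as $h\to-\infty$, there is a true steady state in $S(\hat x)$ with $h<-\zeta$. So $G(\hat x)\le3/8$, whereas $V\ge G(0)=1/2$. It follows that

$$\mathrm{BSR}_T\ge\tfrac18\big(0.15\,(p_0/2-\zeta)-C\sqrt\zeta\big),$$

which is positive for small $\zeta$. ∎

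### B.3. Proof of Theorem 5

Write $y=(w,h)=(t\cos\vartheta,t\sin\vartheta)$, where $t\ge0$ now denotes the radius. Define the Lipschitz objective

$$\varphi(y)=1-\big(\min\{t,1-t\}\big)_+\big(2|\cos q\vartheta|-1\big)_+.$$

Index the design coordinates by the $q(q+1)/2$ monomials $y^\alpha$ with $|\alpha|<q$. With $a=2^{-q}/n_x$, consider the polynomial

$$r_0(x,y)=t^q\cos q\vartheta+a\sum_{|\alpha|<q}(x_\alpha-\tfrac12)\,y^\alpha.$$

Let $E$ be the event that $r-r_0$ has $C^q$ norm less than $a'$ on $\mathcal X\times\{t\le1\}$, where $a'>0$ is a sufficiently small constant. By full support, $p_0=\mathbb P(E)>0$.

*Step 1: on $E$, the value is $V=1$.* The map

$$x\mapsto\Big(\tfrac12-\frac{\partial_y^\alpha(r-r_0)(x,0)}{a\,\alpha!}\Big)_{|\alpha|<q}$$

sends $\mathcal X$ into itself, so it has a fixed point $x^\star$. All $y$-derivatives of $r(x^\star,\cdot)$ of order less than $q$ vanish at the origin. Taylor's theorem gives

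$$|r(x^\star,y)-t^q\cos q\vartheta|\le Ca't^q\le t^q/4\qquad(t\le1).$$

Every steady state with $0<t\le1$ therefore has $|\cos q\vartheta|\le1/4$. Thus $\varphi=1$ at all steady states of $x^\star$.

*Step 2: on $E$, every design satisfies $1-G(x)\ge c|r(x,0)|^{1/q}$.* Let $\Delta=1-G(x)$. Since $r(x,0)$ is bounded on $E$, we may assume that $\Delta<1/(2q)$.

On the rays $\vartheta_j=j\pi/q$, $0\le j<2q$, we have $\varphi=1-t$ for $t\le1/2$. So $r(x,\cdot)$ has no zero on these rays for $\Delta<t\le1/2$. At $t=1/2$, its sign on ray $j$ is $(-1)^j$, by the choice of $a$ and $a'$. It therefore has this sign for all $t\in(\Delta,1/2]$.

Let $\Pi$ be the Taylor polynomial of $r(x,\cdot)$ of degree $q-1$ at the origin, so that $|r-\Pi|\le Ct^q$. For fixed $t$, $\Pi$ is a trigonometric polynomial of degree less than $q$. Its average over the even rays and its average over the odd rays therefore both equal its circular mean $\bar\Pi(t)$. The signs on the even rays give $\bar\Pi(t)\ge-Ct^q$, and those on the odd rays give $\bar\Pi(t)\le Ct^q$, for $\Delta<t\le1/2$.

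The function $\bar\Pi$ is a polynomial in $t$ of degree less than $q$, so its $q$-th finite difference vanishes. For $\Delta<t\le1/(2q)$, this gives

$$|r(x,0)|=|\bar\Pi(0)|\le\sum_{i=1}^q\binom qi|\bar\Pi(it)|\le Ct^q.$$

Letting $t\downarrow\Delta$ completes the step.

*Step 3: the statistical bound.* Let $\hat x$ be any design computed from at most $T$ observations. By (13), $\mathbb P(|r(\hat x,0)|\le c/\sqrt T)\le p_0/2$ for small $c$. By Steps 1 and 2, the regret of $\hat x$ is at least $cT^{-1/(2q)}$ with probability at least $p_0/2$. This proves the bound on $\mathrm{BSR}_T$. Applying it to each of $x_1,\dots,x_T$ and summing proves the bound on $\mathrm{BCR}_T$. ∎
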